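# Not-So-Many Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many Fourier peaks must be found in order to learn a margin-maximizing kernel. On $n$ samples, our algorithm uses $T$ calls to a peak-finding oracle and comes within $O\big(\sqrt{\log(2+n/T)/T}\big)$ of the best SVM margin. The error decays exponentially once $T$ exceeds $n$. For all $T$ up to a constant fraction of $n$, no kernel with $T$ frequencies does better in the worst case, even for data on the line. The algorithm combines entropic regularization with a center-of-gravity method, and runs in polynomial time outside the oracle. It also gives a boosting algorithm with the optimal number of weak-learner calls.

## 1 Introduction

Bullins, Zhang and Zhang [1] cast kernel learning as a zero-sum game. One player chooses the dual weights of an SVM, and the other answers with a peak in the Fourier transform of the weighted data. Each answer requires a non-convex search and adds a frequency to the kernel, so the number of rounds is the natural measure of cost.

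The main theorem of [1] states that, after $T$ rounds of online gradient ascent with box parameter $C$ and search errors $\epsilon_t$, the SVM objective is within

$$\frac{\sum_t\epsilon_t}{2T}+\frac{3(C+2C^2)n}{4\sqrt T}\tag{1}$$

of optimal. This bound needs a correction. Its proof bounds each gradient entry by $1+2C$, but an entry contains a sum over the sample and can be of order $Cn$. The repaired argument has second term $O((Cn+C^2n^2)/\sqrt T)$, and we show that no algorithm achieves (1) in general.

We give a new strategy for the SVM player and prove that its margin guarantee is optimal, including the logarithm.

### 1.1 Related Work

The strongest earlier guarantees come from boosting and convex optimization. Entropic boosting reaches margin error $\varepsilon$ in $O(\varepsilon^{-2}\log n)$ rounds [2], with a smaller logarithm when the sample weights are capped [3, 4]. The center-of-gravity method needs $O(n\log(1/\varepsilon))$ rounds and can be implemented by random walks [5].

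The closest work is by Grønlund, Larsen and Mathiasen [6]. Extending a lower bound of Klein and Young [7], they show that the optimal margin error of a vote among $T$ hypotheses is $\Theta(\sqrt{\log(n/T)/T})$ for $\log n\le T\le cn$. However, their algorithm first trains $\Theta(\varepsilon^{-2}\log n)$ hypotheses and then discards some by discrepancy minimization. The approximate Carathéodory theorem of Reis and Rothvoss [8] likewise sparsifies a solution already in hand. Neither saves oracle calls. The lower bounds in [6, 7] also choose the hypothesis class, whereas we must handle every real frequency.

Recent work settles first-order oracle complexity in $\ell_p/\ell_q$ geometries up to logarithmic factors [9, 10]. Those factors are what is at stake here. The preprint [11] interpolates between dimension-free and cutting-plane rates. Euclidean rates of this kind do not suffice for us, because our normalized gradients can have length $\sqrt n$.

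Several of our ingredients are borrowed. Margin-based analysis of the center of gravity appears in [12], and a split into large and small coordinates appears in [10]. We derive concentration from the Prékopa–Leindler inequality as in [13, 14], and handle constraints by the reduction of [15]. The lower bound adapts the use of lacunary blocks and metric entropy in trigonometric approximation [16, 17].

### 1.2 Our Contributions

The table lists the calls needed for margin error $\varepsilon$ when $C=1$. Here $V^*\le n$ is the value of the game. The two middle rows are what those methods give under the normalization of Section 3.2.

| Method | Oracle calls, up to constants |
|---|---|
| Online gradient ascent [1], repaired | $\varepsilon^{-2}n^4/(V^*)^3$ |
| Entropic methods [3, 4] | $\varepsilon^{-2}\log(2n/V^*)$ |
| Center of gravity | $n\log(1/\varepsilon)$ |
| **This paper** | $\varepsilon^{-2}\log(1+n\varepsilon^2)+n\log\big(1+\frac1{n\varepsilon^2}\big)$ |

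The problem is nontrivial only when $V^*<\varepsilon^{-2}$, and then the last row is never worse than the others. For $\varepsilon=n^{-1/2}$ and $V^*\le n^{0.9}$, it lowers the best bound from $n\log n$ to $n$. The gain is thus polynomial over [1] and logarithmic over the best alternatives. Our lower bound leaves only a constant factor in the worst case when $\varepsilon\gtrsim n^{-1/2}$.

The new idea is a potential that minimizes over the light coordinates of the dual vector and integrates over the heavy ones. The same potential decides which coordinates count as heavy.

## 2 Preliminaries

### 2.1 The Kernel Learning Game

Fix samples $(\mathbf x_i,y_i)_{i\le n}$ in which both labels $\pm1$ occur. Let $\{\kappa_\omega\}_{\omega\in\Omega}$ be a measurable family of positive semidefinite kernels with $\kappa_\omega(\mathbf x,\mathbf x)\le1$. We learn a mixture of them, given by a probability measure $\lambda$ on $\Omega$.

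The *Fourier family* $\kappa_\omega(\mathbf x,\mathbf x')=\cos\langle\omega,\mathbf x-\mathbf x'\rangle$ gives the translation-invariant kernels of [1], with one atom standing for a pair $\pm\omega$. Normalized Gegenbauer kernels give the rotation-invariant ones.

Put $(G_\omega)_{ij}=y_iy_j\kappa_\omega(\mathbf x_i,\mathbf x_j)$, $v_\alpha(\omega)=\alpha^\top G_\omega\alpha$ and $\mathcal K=\{\alpha\in[0,C]^n:\mathbf y^\top\alpha=0\}$. Define

$$F(\alpha,\lambda)=\mathbf 1^\top\alpha-\frac12\int v_\alpha\,d\lambda,\qquad V(\lambda)=\max_{\alpha\in\mathcal K}F(\alpha,\lambda),\qquad V^*=\inf_\lambda V(\lambda)\in[0,Cn].$$

We write $F(\alpha,\omega)$ when $\lambda$ is a point mass. The *margin* is $M(\lambda)=(2V(\lambda))^{-1/2}$, and $M^*=(2V^*)^{-1/2}$. This is the geometric margin when the box constraint is inactive.

Given $\alpha_t\in\mathcal K$, the *oracle* returns $\omega_t$ with $v_{\alpha_t}(\omega_t)\ge\sup_\omega v_{\alpha_t}(\omega)-\epsilon_t$. Since $\inf_\lambda F(\alpha_t,\lambda)\le V^*$,

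$$F(\alpha_t,\omega_t)\le V^*+\epsilon_t/2.\tag2$$

Our bounds use the function

$$H(n,k)=k\log(1+n/k)+n\log(1+k/n).$$

It is increasing and concave in $k$, so $H(n,sk)\le sH(n,k)$ for $s\ge1$. All implied constants are absolute.

### 2.2 Log-Concave Measures

We use three standard facts.

- **Prékopa–Leindler** [18]. If measurable $f,g,h\ge0$ on $\mathbb R^m$ satisfy $h(\frac{u+u'}2)^2\ge f(u)g(u')$ for all $u,u'$, then $(\int h)^2\ge\int f\int g$.
- **Prékopa** [18]. If $E(u,z)$ is jointly convex, then $-\log\int e^{-E(u,z)}du$ is convex in $z$.
- **Grünbaum** [19, Lemma 5.12]. A log-concave distribution gives mass at least $1/e$ to every closed halfspace containing its mean.

## 3 Algorithms

### 3.1 Locating a Point in the Simplex

Our subroutine plays the following game at accuracy $\gamma\in(0,1]$. In round $t$ it proposes $q_t\in\mathbb R^n$ and receives a direction $a_t\in[-1,1]^n$. It aims to leave no point $p\ge0$ with $\|p\|_1\le1$ that satisfies $\langle a_t,p-q_t\rangle\ge\gamma$ in every round. Set

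$$\beta=\frac{2048}{\gamma^2},\qquad L=\log(1+n\gamma^2),\qquad r=2\beta L,\qquad D=3r+\frac n2\log_+\frac1{n\gamma^2},\qquad T=\lceil30D\rceil.$$

The first $t$ rounds are recorded in the convex penalty

$$P_t(q)=\frac{8T}\gamma(\|q\|_1-2)_++\sum_{s\le t}\ell_s(q),\qquad \ell_s(q)=\Big(4-\frac8\gamma\langle a_s,q-q_s\rangle\Big)_+.$$

We maintain a set $S\subseteq[n]$ of *active* coordinates, and view $\mathbb R^S$ and $\mathbb R^{S^c}$ as subspaces of $\mathbb R^n$. Let $\psi(s)=s\log(ns)-s+1/n\ge0$ and $\Psi(w)=\sum_{i\notin S}\psi(w_i)$. For $u\in\mathbb R^S$ and $z\in\mathbb R^{S^c}$, define

$$E_{t,S}(u,z)=r\|u\|_1+\min_{w\in\mathbb R_+^{S^c}}\big[\beta\Psi(w)+P_t(u+w+z)\big],\tag3$$

$$Z_{t,S}(z)=\Big(\frac r2\Big)^{|S|}\int e^{-E_{t,S}(u,z)}du,\qquad \Phi_t(S)=\min_{z\ge0}\big[\beta L\,\mathbf 1^\top z-\log Z_{t,S}(z)\big].\tag4$$

When $S=\emptyset$, the integral is evaluation at $u=0$. The function $E_{t,S}$ is finite and jointly convex, and $0<Z_{t,S}\le1$. By Prékopa's theorem, the bracket in (4) is finite and convex on all of $\mathbb R^{S^c}$. It is coercive on the orthant, so the minimum is attained, and $\Phi_t(S)\ge0$.

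The three variables have different roles. The active part $u$ has a Laplace prior and is handled by its center of gravity. The light part $w$ is handled by entropy. The shift $z$ supplies mass at a fixed price $\beta L$, which is cheaper than entropy on heavy coordinates. A nonzero optimal shift therefore signals that a coordinate should be activated.

Let $w_{t,S}(u)$ be the unique minimizer in (3) at $z=0$. Let $\mu_{t,S}$ be the log-concave distribution with density proportional to $e^{-E_{t,S}(u,0)}$.

> **Algorithm 1: Entropic center of gravity**
>
> Start with $S=\emptyset$ if $n\gamma^2\ge1$, and with $S=[n]$ otherwise. For $t=1,\dots,T$:
>
> 1. For each $i\notin S$, estimate $\Phi_{t-1}(S\cup\{i\})-\Phi_{t-1}(S)$ to within $500$. If some estimate is at least $1000$, add one such $i$ to $S$ and repeat this step.
> 2. Propose any $q_t$ within $\ell_1$ distance $\gamma/8$ of $\mathbb E[u+w_{t-1,S}(u)]$, where $u\sim\mu_{t-1,S}$.
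> 3. Receive $a_t\in[-1,1]^n$.

### 3.2 Learning the Kernel

To run the subroutine as the SVM player, we rescale the dual variables, project onto the feasible set, and clip the gradient.

For a polytope $\mathcal P$ and a point $q_t$, linear programming duality provides an $\ell_1$-nearest point $p_t\in\mathcal P$ and a vector $b_t\in[-1,1]^n$ such that $\langle b_t,p-q_t\rangle\ge\|p_t-q_t\|_1$ for all $p\in\mathcal P$. Hence

$$\langle g+b_t,\,p-q_t\rangle\ge\langle g,\,p-p_t\rangle\qquad\text{for all }p\in\mathcal P,\ g\in[-1,1]^n.\tag5$$

> **Algorithm 2: SVM margin maximization**
>
> *Parameters:* $B\ge1$ and $\delta\in(0,1]$.
>
> Let $\mathcal P=\{\alpha/(4B):\alpha\in\mathcal K,\ \|\alpha\|_1\le4B\}$. Run Algorithm 1 with $\gamma=\delta/(64\sqrt B)$, answering each $q_t$ as follows.
>
> 1. Compute $p_t$ and $b_t$. Call the oracle at $\alpha_t=4Bp_t$ to obtain $\omega_t$.
> 2. Set $g_t=\mathbf 1-G_{\omega_t}\alpha_t\big/\max\big\{1,\sqrt{v_{\alpha_t}(\omega_t)/(8B)}\big\}$.
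> 3. Answer $a_t=\frac12\big(g_t/(4\sqrt B)+b_t\big)$.
>
> Return a measure $\bar\lambda$ on $\{\omega_1,\dots,\omega_T\}$ that minimizes $V$ among such measures to within $\delta B/2$.

Outside the oracle, both algorithms can be implemented in time polynomial in $n$, $1/\gamma$, $\log(2+C)$ and $\log(1/\eta)$, with failure probability $\eta$ (Appendix D). The guarantees below hold whenever the stated tolerances are met.

## 4 Theory

### 4.1 Convergence

**Theorem 4.1 (Main).** *Algorithm 2 makes $T=O(H(n,B/\delta^2))$ oracle calls. If $V^*\le B$ and $\frac1T\sum_t\epsilon_t\le\delta B/100$, then*

$$\max_{\alpha\in\mathcal K}F(\alpha,\bar\lambda)\le\inf_\lambda\max_{\alpha\in\mathcal K}F(\alpha,\lambda)+\delta B.$$

*(Margin form.) Let $C\ge1$ and $\varepsilon\in(0,1]$, and suppose that every call has error at most $\varepsilon/100$. Without knowledge of $V^*$, one can find $\bar\lambda$ with $M(\bar\lambda)\ge M^*-\varepsilon$ using $O(H(n,\varepsilon^{-2}))$ calls. In particular, a budget of $T$ exact calls gives*

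$$M^*-M(\bar\lambda)=O\bigg(\sqrt{\frac{\log(2+n/T)}T}\;e^{-\Omega(T/n)}\bigg).\tag6$$

The bound (6) does not depend on $C$, the data dimension or the kernel family. The proof is in Appendix B. It rests on the following guarantee for the subroutine, proved in Appendix A.

**Theorem 4.2 (Localization).** *Algorithm 1 runs for $T=O(H(n,\gamma^{-2}))$ rounds. For any adaptively chosen directions and every $p\ge0$ with $\|p\|_1\le1$,*

$$\frac1T\sum_{t=1}^T\Big(1-\frac{\langle a_t,p-q_t\rangle}\gamma\Big)_+\ge\frac1{96}.$$

The subroutine applies equally to boosting, where the vector $g$ below lists the values $y_ih(\mathbf x_i)$ of a weak hypothesis $h$.

**Corollary 4.3 (Boosting).** *Suppose that an oracle maps each distribution $p$ on $[n]$ to some $g\in[-1,1]^n$ with $\langle g,p\rangle\ge\rho$, where $\rho$ is unknown. For $\varepsilon\in(0,1]$, after $O(H(n,\varepsilon^{-2}))$ calls one can find a convex combination of the answers whose coordinates are all at least $\rho-\varepsilon$.*

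This matches the lower bound of [6] throughout its range. To our knowledge, it is the first algorithm to do so in the number of hypotheses *trained*.

### 4.2 A Matching Lower Bound

**Theorem 4.4 (Necessary frequencies).** *There is a constant $c>0$ such that, whenever $1\le T\le cn$, some sample of $n$ points in $\mathbb Z\subset\mathbb R$ has the following property. For the Fourier family, every $C\ge1$, and every $\lambda$ with at most $T$ atoms,*

$$M^*-M(\lambda)\ge c\min\bigg\{1,\sqrt{\frac{\log(2+n/T)}T}\bigg\},\qquad V(\lambda)-V^*\ge\frac{cT}{\log(2+n/T)}.$$

The proof is in Appendix C. The first inequality shows that (6) is optimal in this range, however the frequencies are chosen. The second gives a gap of order $n$ at $C=1$ and $T=\lfloor cn\rfloor$, where (1) with exact peaks would give $O(\sqrt n)$. Exact peaks exist because the data are integers, so (1) is false as stated.

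## 5 Conclusion

For $T\le cn$, the worst-case margin error achievable with $T$ oracle calls is, up to constants, that of the best $T$ frequencies in hindsight. As in [1], the peak-finding oracle remains an assumption. Our tolerance for its average error is smaller by a constant factor, and our rounds are far more expensive than gradient steps. We leave open whether a practical algorithm attains (6), and whether its exponential regime is optimal.

## A Proof of Theorem 4.2

We show that the potential rises in every round, and then bound it from above using $p$. Put $\theta=1/n+\gamma^2$, so that $\log(n\theta)=L$ and $\psi(\theta)=L\theta-\gamma^2$.

**Lemma A.1 (Activation).** *If a minimizer $z^*$ in (4) has $z_i^*>0$, then $\Phi_t(S\cup\{i\})\ge\Phi_t(S)+2000$.*

*Proof.* Drop the index $t$ and let $S'=S\cup\{i\}$. The constraint $z_i\ge0$ is slack at $z^*$. By convexity, deleting it does not change the minimum. So for all $z'\in\mathbb R_+^{(S')^c}$ and all real $s$,

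$$Z_S\big(z'+(s-\theta)e_i\big)\le\exp\big(\beta L(\mathbf 1^\top z'+s-\theta)-\Phi(S)\big).$$

Restricting the minimum in (3) to $w_i=\theta$ gives

$$E_S\big(u,z'+(s-\theta)e_i\big)\le E_{S'}(u+se_i,z')-r|s|+\beta\psi(\theta).$$

Integrate first over $u$ and then over $s$. Since $\beta(\psi(\theta)-L\theta)=-2048$ and $\beta L=r/2$,

$$Z_{S'}(z')\le e^{\beta L\mathbf 1^\top z'-\Phi(S)-2048}\cdot\frac r2\int_{\mathbb R}e^{-r|s|+rs/2}ds=\frac43\,e^{\beta L\mathbf 1^\top z'-\Phi(S)-2048}.$$

Take logarithms and minimize over $z'$. ∎

**Lemma A.2 (Cut).** *If $S$ is the set used to choose $q_t$, then $Z_{t,S}(0)\le e^{-1/5}Z_{t-1,S}(0)$.*

*Proof.* First, at any time up to $T$ and for any $z\ge0$, the minimizer in (3) lies in $W=\{w\ge0:\|w\|_1\le2\}$. Otherwise some $w_i>1/n$, and lowering it slightly decreases $\Psi$. This also decreases the first term of the penalty at rate $8T/\gamma$, which covers any increase in the other terms.

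On $W$, the function $\Psi$ is $\frac12$-strongly convex in $\ell_1$, because $\sum_ih_i^2/w_i\ge\|h\|_1^2/\|w\|_1$.

Write $U(u)=E_{t-1,S}(u,0)$, $w(u)=w_{t-1,S}(u)$ and $\varphi(u)=\langle a_t,w(u)\rangle$. The map $w(\cdot)$ is continuous, being the unique minimizer of a jointly continuous function over a fixed compact set. Testing (3) at the midpoint of $w(u)$ and $w(u')$ gives

$$U\Big(\frac{u+u'}2\Big)\le\frac{U(u)+U(u')}2-\frac\beta{16}\big(\varphi(u)-\varphi(u')\big)^2.$$

For real $\tau$ and $d$ we have $\tau d/2\le\beta d^2/16+\tau^2/\beta$. Hence Prékopa–Leindler applies to $f=e^{-U+\tau\varphi}$, $g=e^{-U-\tau\varphi}$ and $h=e^{-U+\tau^2/\beta}$. With expectations under $\mu_{t-1,S}$, it gives

$$\mathbb Ee^{\tau\varphi}\;\mathbb Ee^{-\tau\varphi}\le e^{2\tau^2/\beta}.$$

By Jensen's inequality, $\mathbb Ee^{\tau(\varphi-\mathbb E\varphi)}\le e^{2\tau^2/\beta}$. Therefore $\Pr[\varphi>\mathbb E\varphi+\gamma/8]\le e^{-\beta\gamma^2/512}=e^{-4}$. Combining this with Grünbaum's inequality, with probability at least $e^{-1}-e^{-4}$ we have both

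$$\langle a_t,u-\mathbb Eu\rangle\le0\qquad\text{and}\qquad\varphi(u)\le\mathbb E\varphi+\gamma/8.$$

(If $S=\emptyset$, both hold trivially.) Fix such a $u$ and any $w\in W$.

- If $\|w-w(u)\|_1\ge\gamma/8$, strong convexity puts the bracket in (3) at time $t-1$ at least $\frac\beta4(\gamma/8)^2\ge1$ above its minimum.
- Otherwise, the choice of $q_t$ gives $\langle a_t,u+w-q_t\rangle\le3\gamma/8$, so $\ell_t(u+w)\ge1$.

Thus $E_{t,S}(u,0)\ge U(u)+1$ for these $u$, while $E_{t,S}(u,0)\ge U(u)$ for all $u$. It follows that

$$Z_{t,S}(0)/Z_{t-1,S}(0)\le1-(e^{-1}-e^{-4})(1-e^{-1})<e^{-1/5}.\qquad∎$$

**Lemma A.3 (Comparison).** *Let $p\ge0$ with $\|p\|_1\le1$, and let $\Sigma=\sum_{s\le T}(1-\langle a_s,p-q_s\rangle/\gamma)_+$. Suppose that $|S|\le r$, and that $S=[n]$ if $n\gamma^2<1$. Then $\Phi_t(S)\le D+T/12+8\Sigma$ for all $t\le T$.*

*Proof.* For $i\notin S$, take $w_i=\min\{p_i,\theta\}$ and $z_i=p_i-w_i$. Then $\psi(w_i)\le1/n+Lw_i$. If $n\gamma^2\ge1$, we have $L\ge\log2$, so

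$$\beta\Psi(w)+\beta L\,\mathbf 1^\top z\le\beta(1+L)\le3r/2.$$

If $n\gamma^2<1$, the left side is zero. When $S=\emptyset$, the lemma now follows from $P_t(p)\le8\Sigma$.

Otherwise let $m=|S|$ and $\sigma=\min\{1/r,\gamma/(4\sqrt m)\}$, and let $\xi$ be uniform on $[-\sigma,\sigma]^S$. Restrict the integral in (4) to $u=p_S+\xi$ and apply Jensen's inequality:

$$\Phi_t(S)\le\frac{3r}2+m\log\frac1{r\sigma}+r\Big(1+\frac{m\sigma}2\Big)+\mathbb EP_t(p+\xi).$$

Since $m\sigma\le1$, the third term is at most $3r/2$.

Consider the second term. If $n\gamma^2\ge1$, then $r\gamma^2\ge16$, so $4\sqrt m\le r\gamma$ and $r\sigma=1$. If $n\gamma^2<1$, then $m=n$ and $r\ge4n$, so $1/(r\sigma)\le(n\gamma^2)^{-1/2}$. In both cases the first three terms total at most $D$.

Finally, $\|p+\xi\|_1\le2$, so the first term of $P_t(p+\xi)$ vanishes. From $(x-\frac12)_+\le x^2/2$ we get

$$\ell_s(p+\xi)\le8\Big(1-\frac{\langle a_s,p-q_s\rangle}\gamma\Big)_++\frac{4\langle a_s,\xi\rangle^2}{\gamma^2}.$$

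The last term has expectation at most $4m\sigma^2/(3\gamma^2)\le1/12$. Sum over $s\le t$. ∎

*Proof of Theorem 4.2.* The bound on $T$ follows from its definition. For the analysis, run step 1 once more after round $T$. Let $S_t$ be the active set once step 1 has finished with $\Phi_t$.

Each activation raises the potential by at least $500$, and adding a penalty never lowers it. By Lemma A.1, step 1 can stop only when the minimizer in (4) is zero. Hence $\Phi_t(S_t)=-\log Z_{t,S_t}(0)$.

If $S_t=S_{t-1}$, Lemma A.2 gives $\Phi_t(S_t)\ge\Phi_{t-1}(S_{t-1})+1/5$. If $S_t\ne S_{t-1}$, an activation gives the same inequality. Thus $\Phi_T(S_T)\ge T/5$.

Suppose that $|S_T|>r$. Then $n\gamma^2\ge1$, since otherwise $r\ge4n$. So $S$ started empty and $T\le90r+1$. At the moment when $|S|$ reached $\lfloor r\rfloor$, the potential was at least $500\lfloor r\rfloor\ge T/5$.

In either case, some pair $(t,S)$ covered by Lemma A.3 has potential at least $T/5$. Since $D\le T/30$, we obtain $8\Sigma\ge T/5-T/30-T/12=T/12$. ∎

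## B Proof of the Main Theorem

**Value form.** Let $h(s)=s^2/2$ on $[0,\sqrt{8B}]$, continued along its tangent line beyond that interval. Define

$$\tilde F_t(\alpha)=\mathbf 1^\top\alpha-h\big(\sqrt{v_\alpha(\omega_t)}\big).$$

This function is concave, dominates $F(\cdot,\omega_t)$, and has gradient $g_t$ at $\alpha_t$. By Cauchy–Schwarz, $|(G_\omega\alpha)_i|\le\sqrt{v_\alpha(\omega)}$. Hence $\|g_t\|_\infty\le1+\sqrt{8B}\le4\sqrt B$, and $a_t\in[-1,1]^n$. Moreover,

$$\tilde F_t(\alpha_t)\le V^*+\epsilon_t/2.\tag7$$

This is (2) if $v_{\alpha_t}(\omega_t)\le8B$. Otherwise $\tilde F_t(\alpha_t)\le4B-4B=0$.

Let $f(\alpha)=\min_tF(\alpha,\omega_t)$. By the minimax theorem, $\max_{\mathcal K}f$ is the least value of $V$ over measures on the returned atoms. It therefore suffices to show that $\max_{\mathcal K}f\le V^*+\delta B/2$.

Suppose not, and let $\alpha$ be a maximizer. The function $s\mapsto f(s\alpha)$ is maximized over $[0,1]$ at $s=1$, so $\max_tv_\alpha(\omega_t)\le\|\alpha\|_1$. Hence $f(s\alpha)\ge s\|\alpha\|_1/2$ on $[0,1]$. If $\|\alpha\|_1>4B$, scaling it to norm $4B$ leaves a value of at least $2B>V^*+\delta B/2$. So in all cases some $p\in\mathcal P$ satisfies $f(4Bp)>V^*+\delta B/2$.

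By (5), concavity and (7),

$$\langle a_t,p-q_t\rangle\ge\frac{\langle g_t,p-p_t\rangle}{8\sqrt B}\ge\frac{\tilde F_t(4Bp)-\tilde F_t(\alpha_t)}{32B^{3/2}}\ge\gamma\Big(1-\frac{\epsilon_t}{\delta B}\Big).$$

The average in Theorem 4.2 is then at most $1/100$, a contradiction. The number of calls follows from $\gamma^{-2}=4096B/\delta^2$.

**Margin form.** Put $k=\varepsilon^{-2}$. Placing dual weight $1/2$ on one sample of each label shows that $V^*\ge1/2$. For correctness we may assume $V^*\le k$, since otherwise $M^*\le\varepsilon$ and any output will do.

Run Algorithm 2 with $\delta=1$ for $B=1,2,4,\dots$, up to $\min\{n,k\}$. Stop early if the output has $V(\bar\lambda)\le2B$. Let $B_0$ be the last value tried. Since $H(n,B)\le B(1+\log(1+n/B))$ and $B_0\le n$, these runs use $O(H(n,B_0))=O(H(n,k))$ calls in total.

A run with $B\ge V^*$ always passes the test, so $2V^*\ge B_0$. Make one final run, as follows.

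- If the test passed, then $V^*\le2B_0$. Use $B=2B_0$ and $\delta=\varepsilon\sqrt{B_0}/2$, so that $B/\delta^2=8k$.
- Otherwise $B_0>\min\{n,k\}/2$. Use $B=k$ and $\delta=(B_0/k)^{3/2}$, so that $B/\delta^2\le8k\max\{1,k/n\}^3$.

Both choices cost $O(H(n,k))$ calls, because $H(n,k^4/n^3)\le n+4n\log(1+k/n)$ for $k\ge n$. Both have $\delta B=\varepsilon B_0^{3/2}$. Every run has $\delta B\ge\varepsilon$, so the oracle errors are admissible. By convexity of $V\mapsto(2V)^{-1/2}$,

$$M^*-M(\bar\lambda)\le(2V^*)^{-3/2}\,\varepsilon B_0^{3/2}\le\varepsilon.$$

To obtain (6), write the call bound as $KH(n,k)$. If $T\le4Kn$, the inequality $H(n,k)\le k(1+\log(1+n/k))$ allows $k=\Omega(T/\log(2+n/T))$. Values $k<1$ need no argument, as $M^*\le1$. If $T>4Kn$, the inequality $H(n,k)\le n(1+\log(1+k/n))$ allows $k=ne^{T/(2Kn)}$. ∎

*Proof of Corollary 4.3.* Run Algorithm 1 with $\gamma=\varepsilon/2$, and let $\mathcal P$ be the probability simplex. Query $p_t$, receive $g_t$, and answer $a_t=(b_t-g_t)/2$. If no suitable convex combination exists, the minimax theorem gives $p\in\mathcal P$ with $\langle g_t,p\rangle<\rho-\varepsilon$ for all $t$. By (5), $\langle a_t,p-q_t\rangle\ge\gamma$ for all $t$, contradicting Theorem 4.2. A linear program finds the combination. ∎

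## C Proof of Theorem 4.4

We build many samples that have large margin and conflict with one another. We then show that sparse trigonometric sums are too few to fit them all.

Let $\tau>0$ be a small absolute constant, fixed in Section C.3. Let $k\ge1$ and $\ell$ be integers, where $\ell$ exceeds a sufficiently large constant and $\tau\ell\ge2$. Put

$$A=15000\sqrt k,\quad m=\lfloor\tau k\ell\rfloor\ge k,\quad Q=2^{19},\quad N_1=2k2^\ell+1,\quad N_2=Q^{\ell+1}.$$

Let $N=N_1N_2\le k2^{21\ell}$ and $I=\{0,\dots,N-1\}$. We write $\iota$ for the imaginary unit.

### C.1 Conflicting Samples

**Lemma C.1.** *There are at least $2^{k\ell^2/4}$ functions $f_\nu$, each a linear combination of functions $\cos(\omega x)$ with coefficients of $\ell_1$ norm at most $A$, with the following property. For $\nu\ne\nu'$, at least $N_1/7200$ points of $I$ satisfy $f_\nu\ge1$ and $f_{\nu'}\le-1$.*

*Proof.* Greedily choose arrays $\nu\in[2^\ell]^{\ell\times k}$ that pairwise differ in at least half their entries. Each choice excludes at most $2^{k\ell}2^{k\ell^2/2}$ arrays, so we obtain at least $2^{k\ell^2/4}$. For $j\in[\ell]$, let

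$$h_j^\nu(x)=\frac1{\sqrt k}\sum_{s=1}^k\pm\cos\frac{2\pi((s-1)2^\ell+\nu_{js})x}{N_1}.$$

Expectations below are over uniform $x$ modulo $N_1$. By averaging over the signs, we can fix them so that $\mathbb E(h_j^\nu)^4\le3$. Distinct cosines here are orthogonal with mean square $1/2$, so $\mathbb E(h_j^\nu)^2=1/2$. With $\phi_j(x)=\cos(2\pi Q^jx/N_2)$, define

$$f_\nu=240\Big(60\phi_0+\frac1\ell\sum_{j=1}^\ell\phi_jh_j^\nu\Big).$$

A product of two cosines is an average of two cosines, so the coefficient norm is at most $240(60+\sqrt k)\le A$.

Fix $\nu\ne\nu'$, and write

$$\Delta_j=h_j^\nu-h_j^{\nu'},\qquad d=\frac1\ell\sum_j|\Delta_j|,\qquad R=\frac1\ell\sum_j\big(|h_j^\nu|+|h_j^{\nu'}|\big)\ge d.$$

Averaged over $j$ and $x$, the second moment of $\Delta_j$ is at least $1/2$ and the fourth is at most $48$. Hölder's inequality gives $\mathbb Ed\ge(1/2)^{3/2}/\sqrt{48}>1/20$. Also $\mathbb ER^2\le2$.

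Call a residue modulo $N_1$ *good* if $d\ge1/60$ and $R\le120$ there. Then

$$\frac1{20}\le\mathbb Ed\le\frac1{60}+\frac{\mathbb ER^2}{120}+\sqrt{2\Pr[\text{good}]},$$

so at least $N_1/7200$ residues are good.

At a good residue, set $t_j=\operatorname{sign}\Delta_j$ for $j\ge1$ and $t_0=-\frac1{120\ell}\sum_jt_j(h_j^\nu+h_j^{\nu'})\in[-1,1]$. If each $\phi_j$ equaled $t_j$, we would have $f_\nu=-f_{\nu'}=120d\ge2$.

By choosing the $\ell+1$ base-$Q$ digits of $x$ modulo $N_2$, we can make $|\phi_j(x)-t_j|\le2\pi/Q$ for all $j$. This changes each of the two values by at most $240\cdot180\cdot2\pi/Q<1$. Since $N_1$ and $N_2$ are coprime, some $x\in I$ has both residues. ∎

### C.2 Counting Sparse Sums

Let $\mathcal G$ consist of the functions $g(x)=\operatorname{Re}\sum_{t=1}^m\zeta_te^{\iota\omega_tx}$ with $\omega_t\in\mathbb R$ and $\sum_t|\zeta_t|\le5A$.

**Lemma C.2.** *For an absolute constant $K$, independent of $\tau$, the set $\mathcal G$ splits into at most $2^{K\ell m}$ classes, within each of which $\sum_{x\in I}(g(x)-g'(x))^2<k$.*

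*Proof.* We first expand $e^{\iota\vartheta x}-1$ on $I$, for real $\vartheta$. Extend it from $\{0,\dots,N\}$ to an even function $\chi$ on $\mathbb Z_{2N}$, and write $\chi(x)=\sum_{-N<j\le N}\hat\chi_je^{\iota\pi jx/N}$.

Consecutive values of $\chi$ differ by at most $|\vartheta|$, and $|e^{\iota\pi j/N}-1|\ge2|j|/N$. Parseval's identity therefore gives $\sum_jj^2|\hat\chi_j|^2\le N^2\vartheta^2/4$. Also $|\hat\chi_0|\le N|\vartheta|$. By Cauchy–Schwarz,

$$\|\hat\chi\|_1\le2N|\vartheta|.\tag8$$

Let $J=2^{22\ell}$ and $\Gamma=2NJ$. We round $g$ in two stages.

First, round each $\omega_t$ modulo $2\pi$ to the nearest multiple of $2\pi/\Gamma$. Round the real and imaginary parts of each $\zeta_t$ toward zero, to multiples of $A/(Jm)$. Call the result $g_0$. By (8), on $I$ we have

$$g(x)-g_0(x)=\operatorname{Re}\sum_{j\in\mathbb Z_\Gamma}b_je^{2\pi\iota jx/\Gamma},\qquad\|b\|_1\le\frac{(5\pi+\sqrt2)A}J\le\frac{18A}J.$$

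Second, round the real and imaginary parts of $b$ toward zero, to multiples of $A/(Jk)$, obtaining $\tilde b$. Then

$$\|b-\tilde b\|_2^2\le\|b-\tilde b\|_\infty\|b\|_1\le\frac{26A^2}{J^2k}.$$

By Parseval on $\mathbb Z_\Gamma$, the remaining error has sum of squares over $I$ at most $26\Gamma A^2/(J^2k)\le52\cdot2^{-\ell}A^2<k/4$. We may therefore classify $g$ by the pair $(g_0,\tilde b)$.

It remains to count the pairs. There are at most $\binom{2a+s}s$ vectors in $\mathbb Z^a$ with $\ell_1$ norm at most $s$. The multiset of rounded frequencies, the rounded coefficients and $\tilde b$ thus have at most

$$\binom{\Gamma+m}m,\qquad\binom{4m+8Jm}{4m},\qquad\binom{4\Gamma+26k}{26k}$$

possible values, respectively. Each is $2^{O(\ell m)}$, because $\binom as\le(ea/s)^s$, $\Gamma/k\le2^{43\ell+1}$ and $k\le m$. ∎

### C.3 Completing the Proof

Set $\tau=1/(8K)$. Let $X_\nu=\{x\in I:|f_\nu(x)|\ge1\}$, labeled by the sign of $f_\nu$. Both labels occur, by Lemma C.1.

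*Every sample has a good kernel.* Write $f_\nu(x)=\sum_sc_s\cos(\omega_sx)$, and give $\omega_s$ mass proportional to $|c_s|$. For this $\lambda$ and every $\alpha\ge0$,

$$\mathbf 1^\top\alpha\le\sum_i\alpha_iy_if_\nu(x_i)\le\sum_s|c_s|\sqrt{v_\alpha(\omega_s)}\le A\Big(\int v_\alpha\,d\lambda\Big)^{1/2}.$$

Hence $V^*\le A^2/2$ for every $C$.

*Some sample has no good sparse kernel.* Take $C=1$. Suppose that every $X_\nu$ admits a $\lambda$ with at most $m-1$ atoms and $V(\lambda)\le2A^2$. By SVM duality, there is a classifier

$$g_\nu(x)=b_0+\operatorname{Re}\sum_t\sqrt{\lambda_t}\,w_te^{\iota\omega_tx}\quad\text{with}\quad\frac12\|w\|_2^2+\sum_i\big(1-y_ig_\nu(x_i)\big)_+\le2A^2.$$

Then $\sum_t\sqrt{\lambda_t}|w_t|\le2A$. Clipping $b_0$ to $[-2A-1,2A+1]$ increases no hinge loss, so we may assume $g_\nu\in\mathcal G$, with the bias as a term of frequency zero. Moreover, $y_ig_\nu(x_i)\ge1/2$ at all but $4A^2$ points of $X_\nu$. By Lemma C.1, distinct indices satisfy

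$$\sum_{x\in I}\big(g_\nu(x)-g_{\nu'}(x)\big)^2\ge N_1/7200-8A^2\ge k.$$

These functions lie in distinct classes of Lemma C.2. There are at least $2^{k\ell^2/4}$ functions and at most $2^{k\ell^2/8}$ classes, a contradiction.

So some $X_\nu$ has $V(\lambda)>2A^2$ for every $\lambda$ with at most $m-1$ atoms. This persists for all $C\ge1$, since $V(\lambda)$ is nondecreasing in $C$.

*Choice of parameters.* Given $T\le cn$, take $\ell=\lfloor\frac1{21}\log_2(n/T)\rfloor$, which is large enough if $c$ is small. Take $k=\lceil(T+1)/(\tau\ell)\rceil\le T$. Then $T\le m-1$ and $N\le n$.

Repeat points of $X_\nu$ until there are exactly $n$. This preserves the certificate $f_\nu$ and cannot decrease $V(\lambda)$. Therefore $V(\lambda)-V^*\ge3A^2/2$ and $M^*-M(\lambda)\ge1/(2A)$. Since $A^2=\Theta(1+T/\log(2+n/T))$, the theorem follows. ∎

## D Running Time

We count real arithmetic operations, and "polynomial" refers to $n$ and $1/\gamma$. We use two published results about a convex function $U$ with polynomial Lipschitz constant on a cube of polynomial side length.

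1. Given evaluations of $U$, one can sample from the density proportional to $e^{-U}$ and estimate $\int e^{-U}$ in randomized polynomial time, with inverse-polynomial total variation error and relative error, respectively [20].
2. Given evaluations of $U$ with additive error at most $1/n$, one can approximate its minimum to within $O(1)$ in randomized polynomial time [21]. Rescaling $U$ makes this error as small a constant as we wish.

Let $\Lambda=16T/\gamma$. The penalty $P_t$ is $\Lambda$-Lipschitz in $\ell_1$, and its first term ensures that $P_t\ge P_t(0)-\Lambda$. Consequently $E_{t,S}$ is $(r+\Lambda)$-Lipschitz, $-\log Z_{t,S}$ is $\Lambda$-Lipschitz, and

$$r\|u\|_1-\Lambda\le E_{t,S}(u,z)-P_t(0)\le\beta+(r+\Lambda)\|u\|_1+\Lambda\|z\|_1.$$

Comparison with $z=0$ shows that every minimizer in (4) satisfies $\beta L\|z\|_1\le\beta+\Lambda+n\log(1+\Lambda/r)$. Since $\beta L\ge1$, we may restrict $z$ to a cube of polynomial size.

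For such $z$, the normalized density of $u$ is at most $e^{\mathrm{poly}}$ times the Laplace density. Truncating $u$ to a large enough cube of polynomial size therefore changes $\log Z$ and the required mean by exponentially small amounts.

The inner problem (3) is a convex program over $W$, which the ellipsoid method solves in time polynomial in the number of digits requested. By strong convexity, this also approximates its minimizer.

The first result now evaluates $\log Z$, and the second evaluates $\Phi$, as step 1 of Algorithm 1 requires. Averaging polynomially many samples implements step 2. Only $O(n(n+T))$ estimates are needed in all, so taking medians of independent repetitions makes the total failure probability at most $\eta$.

The remaining steps of Algorithm 2 are linear programs and one convex minimization over a $T$-point simplex. The ellipsoid method solves the latter in time polynomial in $n$, $1/\gamma$ and $\log(2+C)$. ∎
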